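\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Yinf}{\mathcal{Y}^{\infty}}

\title{Sharp thresholds for the criticality of the DMulti-MADS front\\ under probabilistic descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DMulti-MADS algorithm returns a front, whereas its convergence theory concerns particular subsequences of iterates. This work determines how large the non-critical part of the limit front can be, for Lipschitz problems with $m\ge2$ objectives on a compact feasible set. The poll is assumed to find a uniform feasible descent step with probability at least $p$ near each non-critical point. The answer depends on $p$, on the selection parameter $w^+$, and on the handling of constraints. Suppose that frame sizes are halved or doubled, that polls have bounded size, and that there is no search step. If $w^+\le1$ and $p\ge1/2$, the non-critical part is almost surely empty. If $w^+=0$ and $1/3<p<1/2$, its worst-case Hausdorff dimension under the two-phase extreme barrier is exactly $\log_2((1-p)/p)<1$. In every other case it can have the full dimension $m-1$. These cases include the progressive barrier for all $p<1/2$, and $w^+\ge2$ even for $p=1$. All lower bounds are obtained on one linear problem, with adaptively chosen frame centers and poll directions.
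\end{abstract}

\section{Introduction}

This work is concerned with the problem
\[
MOP:\quad \min_{x\in\Omega} f(x)=(f_1(x),\ldots,f_m(x))^\top,
\qquad \Omega=\{x\in\mathcal X: c_j(x)\le0,\ j\in\mathcal J\}\subset\R^n,
\]
where $m\ge2$ and the functions are accessible only through their values. The set $\mathcal X$ collects the unrelaxable constraints, and the constraints $c_j\le 0$ are relaxable.

Direct MultiSearch~\cite{DMS} and DMulti-MADS~\cite{BLS21}, which builds on MADS~\cite{AD06}, address this problem with a list of nondominated points. Each point carries its own frame size. In DMulti-MADS, frame sizes change by a factor $\tau\in(0,1)$, and a point may be polled only if its frame size is at least $\tau^{w^+}$ times the largest one in the list. Bigeon, Le~Digabel and Salomon~\cite{BLS22} give two variants for relaxable constraints: a two-phase extreme barrier (TEB), and a progressive barrier (PB) derived from~\cite{AD09}. They prove the same result for the feasible iterates of both. Every linked sequence, that is, every line of descent in the list, contains a refining subsequence. Its limit is Pareto-Clarke critical if its hypertangent cone is nonempty and its refining directions are dense~\cite[Theorems~5.2 and~5.4]{BLS22}.

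Linked sequences come from~\cite{LLR}, and the later results in~\cite{LLST,SC} also concern subsequences. Such statements leave open how much of the front is critical. Moreover, the density of refining directions is a property of a run, and not of the rule that generates the directions. For smooth unconstrained problems, complexity bounds are available for one point of the list~\cite{CDGR} and, for a linesearch method, for the whole list~\cite{LL}. They assume that every poll at a non-critical point contains a common descent direction.

In single-objective optimization, a standard weakening of this last assumption is \emph{probabilistic descent}: given the past, the poll contains a good direction with probability at least $p$~\cite{GRVZ15,GRVZ19}. When the expansion and contraction factors are reciprocal, $p\ge1/2$ ensures convergence~\cite{GRVZ15}. Huang and Zhang~\cite{HZ} recently showed that convergence can fail below $1/2$.

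A front can be partly critical, so that a finer question arises. Let $\mathcal N$ be the set of vectors of the limit front that are not the image of any critical point, and let
\[
\gamma=\frac{\log((1-p)/p)}{\log(1/\tau)} .
\]
This work determines the worst-case size of $\mathcal N$ under probabilistic descent (Definition~\ref{def:descent}). The result is Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & $0<p\le\frac{\tau}{1+\tau}$ & $\frac{\tau}{1+\tau}<p<\frac12$ & $\frac12\le p\le1$\\
\midrule
TEB, $w^+=0$ & $m-1$ & $\gamma$ & $\mathcal N=\emptyset$\\
PB, $w^+=0$ & $m-1$ & $m-1$ & $\mathcal N=\emptyset$\\
TEB or PB, $w^+=1$ & $m-1$ & $m-1$ & $\mathcal N=\emptyset$\\
TEB or PB, $w^+\ge2$ & $m-1$ & $m-1$ & $m-1$\\
\bottomrule
\end{tabular}
\caption{Supremum of the Hausdorff dimensions that $\mathcal N$ reaches with positive probability, over the $p$-descent instances that satisfy Assumption~\ref{ass}, have polls of bounded size and use no search. The upper bounds are Theorems~\ref{thm:half} and~\ref{thm:dim}. The lower bounds are Theorems~\ref{thm:two}, \ref{thm:full} and~\ref{thm:cantor}, and assume that $1/\tau$ is an integer.}
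\label{tab}
\end{table}

The table has three consequences.
\begin{itemize}
\item Fronts have a second threshold, $\tau/(1+\tau)$, which equals $1/3$ for $\tau=1/2$. Above it, for TEB with $w^+=0$, every connected piece of the limit front with more than one point is entirely critical. At the threshold, the worst-case dimension is already $m-1$, although $\gamma=1$.
\item The two variants of~\cite{BLS22} do not have the same guarantees. The second threshold is lost under the progressive barrier.
\item The value $w^+=1$, used in the experiments of~\cite{BLS22}, is the largest for which probabilistic descent gives any guarantee on the size of $\mathcal N$. For $w^+\ge2$, all refining points can be globally Pareto optimal while the front is full-dimensional and non-critical outside $m+1$ points.
\end{itemize}
The examples are in the spirit of Audet's examples for pattern search~\cite{Au04}. They use the freedom that the framework leaves in the choice of centers and directions, and they do not describe the behaviour of a particular code.

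Sections~\ref{sec:pareto} and~\ref{sec:algo} recall the notions of optimality and the algorithm. Section~\ref{sec:front} defines the limit front and probabilistic descent. The upper bounds are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:ex}. Section~\ref{sec:disc} concludes.

\section{Pareto dominance and critical points}\label{sec:pareto}

Inequalities between vectors are componentwise, $\one=(1,\ldots,1)^\top$, the $e_i$ are the coordinate vectors, and $\|\cdot\|$ is the maximum norm. A vector $y\in\R^m$ \emph{dominates} $y'$ if $y\le y'$ and $y\ne y'$. Two vectors are \emph{incomparable} if each has a coordinate strictly smaller than the other. This is an open condition. The same terms apply to feasible points through $f$. A set of pairwise incomparable vectors is a Lipschitz graph over a subset of $\one^\perp$, so its Hausdorff dimension is at most $m-1$.

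The following assumption holds throughout.

\begin{assumption}\label{ass}
The set $\mathcal X$ is bounded, $\Omega$ is closed, and $f$ is Lipschitz continuous on a neighbourhood of $\Omega$, with constant $\ell_f$.
\end{assumption}

Let $f_i^\circ(x;d)$ be the Clarke directional derivative, and $T^{Cl}_\Omega(x)$ the Clarke tangent cone. The hypertangent cone $T^H_\Omega(x)$ consists of the vectors $d$ such that $x'+td'\in\Omega$ for all $x'\in\Omega$ near $x$, all $d'$ near $d$ and all small $t>0$.

\begin{definition}
A point $x\in\Omega$ is \emph{(Pareto-Clarke) critical} if $\max_i f_i^\circ(x;d)\ge0$ for every $d\in T^{Cl}_\Omega(x)$.
\end{definition}

\section{The DMulti-MADS algorithm and its two barriers}\label{sec:algo}

This section recalls the rules of~\cite{BLS22} that the proofs need. The cache $V^k\subset\mathcal X$ contains the points evaluated before iteration $k$. The list $L_F^k$ consists of pairs $(x,\Delta)$ whose points represent all the nondominated vectors of $f(V^k\cap\Omega)$. A point enters the list only when it is first evaluated, and leaves it only when it becomes dominated. Frame sizes $\Delta$ belong to $\Delta^0\tau^{\mathbb Z}$, where $\tau\in(0,1)\cap\mathbb Q$. The largest one in $L_F^k$ is $\Delta^k_{\max}$. When $L_F^k\ne\emptyset$, iteration $k$ proceeds as follows.

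\begin{enumerate}
\item A \emph{feasible center} $(x_F^k,\Delta^k)\in L_F^k$ with $\Delta^k\ge\tau^{w^+}\Delta^k_{\max}$ is selected.
\item Finitely many points of a mesh of size $\min\{\Delta^k,(\Delta^k)^2\}$ are evaluated, in an optional search and in a poll. The poll steps form a positive spanning set, and their length is at most a fixed multiple of $\Delta^k$. Points outside $\mathcal X$ are discarded.
\item A new list point receives the frame size $\Delta^k/\tau$ if it dominates a point of $L_F^k$, or if it extends the range of objective values of the list. Otherwise it receives $\Delta^k$.\footnote{This is the rule stated in the text of~\cite[Section~4.3.3]{BLS22}. The first line of the formula displayed there has the dominance sign reversed.}
\item If the iteration is unsuccessful, the frame size of $x_F^k$ becomes $\tau\Delta^k$. No other frame size in the feasible list changes.
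\end{enumerate}

Let $h(x)=\sum_j\max\{c_j(x),0\}^2$ on $\mathcal X$. The TEB variant minimizes $h$ until it finds a feasible point. From then on it ignores infeasible points, and an iteration is unsuccessful when no trial point dominates $x_F^k$.

The PB variant also polls an \emph{infeasible center} $x_I^k$, with the same frame size $\Delta^k$. As in~\cite[Section~4.3.4]{BLS22}, this second poll may consist of two opposite steps. For infeasible points, $x\prec_h x'$ means that $(f(x),h(x))$ dominates $(f(x'),h(x'))$. Consider the $\prec_h$-minimal infeasible points of $V^k$ with $h\le h^k_{\max}$. Those that are nondominated for $f$ form the set $I^k$, from which $x_I^k$ is taken. An iteration is \emph{dominating} if a feasible point dominates $x_F^k$, or if some $x\prec_h x_I^k$ is found. Otherwise it is \emph{improving} if $0<h(x)<h(x_I^k)$ for some $x\in V^{k+1}$, and \emph{unsuccessful} if not. The threshold update is needed below only when $I^k=\{x_I^k\}$. It then reads
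\begin{equation}\label{eq:hmax}
h^{k+1}_{\max}=\begin{cases}
\max\{h(x):x\in V^{k+1},\ h(x)<h(x_I^k)\}&\text{if iteration $k$ is improving,}\\
h(x_I^k)&\text{otherwise.}
\end{cases}
\end{equation}

One convergence result is taken from the literature.

\begin{theorem}[{\cite[Theorem~5.1]{BLS22}}]\label{thm:liminf}
In every run of either variant that generates a feasible point, $\liminf_k\Delta^k_{\max}=0$.
\end{theorem}

\section{The limit front and probabilistic descent}\label{sec:front}

\begin{definition}
Let $\K$ be the closure of $\Omega\cap\bigcup_kV^k$. The \emph{limit front} $\Yinf$ is the set of nondominated vectors of $f(\K)$. Its \emph{non-critical part} $\mathcal N$ consists of the $y\in\Yinf$ that are not the image of any critical point.
\end{definition}

\begin{lemma}\label{lem:front}
Let $k_j\to\infty$, and let $Z$ be the set of cluster points of the sequences $(f(x^j))_j$ with $x^j$ in $L_F^{k_j}$. Then $\Yinf$ is the set of nondominated vectors of $Z$.
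\end{lemma}
\begin{proof}
Clearly $Z\subset f(\K)$. For each evaluated feasible point $x$, every later list contains a point $x'$ with $f(x')\le f(x)$. By compactness, each $y\in f(\K)$ satisfies $z\le y$ for some $z\in Z$. The two sets thus have the same nondominated vectors.
\end{proof}

An \emph{instance} consists of a problem, a variant, parameters, starting points, and a rule for choosing the centers and the trial points. The rule may be random and may depend on the past. Let $\mathcal F^k$ be the $\sigma$-algebra of the history up to and including the selection of the centers at iteration $k$. The next definition adapts probabilistic descent~\cite{GRVZ15,GRVZ19} to $MOP$.

\begin{definition}\label{def:descent}
Let $0<p\le1$. A point $x\in\Omega$ belongs to $O_p$ if there is $r>0$ such that, for every $k$, almost surely on the event $\{\|x_F^k-x\|<r,\ \Delta^k<r\}$,
\[
\mathbb P\big(\text{iteration $k$ evaluates some $x'\in\Omega$ with } f(x')\le f(x_F^k)-r\Delta^k\one\ \big|\ \mathcal F^k\big)\ge p .
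\]
The instance is a \emph{$p$-descent instance} if $O_p$ contains every non-critical feasible point.
\end{definition}

Like the hypothesis of~\cite[Theorem~5.4]{BLS22}, this condition concerns the feasible center only. The set $O_p$ is deterministic and relatively open in $\Omega$. The upper bounds are proved for the set
\[
E_p=\Yinf\setminus f(\K\setminus O_p),
\]
which is defined for any instance and is relatively open in $\Yinf$. For a $p$-descent instance, $\mathcal N\subset E_p$.

Write $q=1-p$ and $\beta(s)=p\tau^{-s}+q\tau^s$. For $p<1/2$, the function $\beta$ is strictly convex and $\beta(0)=\beta(\gamma)=1$. Hence $\beta<1$ on $(0,\gamma)$ and $\beta>1$ on $(\gamma,\infty)$. Moreover, $\gamma<1$ if and only if $p>\tau/(1+\tau)$.

\section{Convergence analysis}\label{sec:conv}

Instead of following linked sequences, the analysis follows the largest frame size in an orthant of the objective space. The standard results on martingales and branching processes used in this work can be found in~\cite[Chapter~4]{Durrett}.

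\subsection{The largest frame size in an orthant}

For $a\in\R^m$, let $R_a=\{x\in\Omega:f(x)<a\}$. Let $\Delta_a^k$ be the largest frame size of a point of $L_F^k$ in $R_a$, or $0$ if there is none. Iteration $k$ is called \emph{active} if $x_F^k\in R_a$ and $\Delta^k=\Delta_a^k$.

\begin{lemma}\label{lem:orthant}
Let $w^+\le1$. If iteration $k$ is not active, then $\Delta_a^{k+1}\ge\Delta_a^k$. If it is active, then $\Delta_a^{k+1}\ge\tau\Delta_a^k$, and $\Delta_a^{k+1}\ge\Delta_a^k/\tau$ when $x_F^k$ becomes dominated.
\end{lemma}
\begin{proof}
Assume $\Delta_a^k>0$. Take a pair $(x,\Delta_a^k)\in L_F^k$ with $x\in R_a$, and take the center if the iteration is active. If $x$ becomes dominated, it is dominated by a new list point. That point lies in $R_a$ and has frame size $\Delta^k/\tau\ge\tau^{w^+-1}\Delta^k_{\max}\ge\Delta_a^k$. Otherwise $x$ stays in the list. Its frame size can then change only if $x$ is the center, and only by the factor $\tau$.
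\end{proof}

\begin{lemma}\label{lem:local}
Let $w^+\le1$. There is a countable family of tuples $(a,\bar\Delta,k_0,T)$, where $a\in\mathbb Q^m$, $\bar\Delta\in\Delta^0\tau^{\mathbb Z}$, $k_0\in\mathbb N$ and $T\ge k_0$ is a stopping time, with the following properties.
\begin{enumerate}
\item[(i)] If $k_0\le k<T$, then $0<\Delta_a^k<\bar\Delta$. If in addition iteration $k$ is active, then $x_F^k$ becomes dominated with conditional probability at least $p$.
\item[(ii)] Almost surely, each $y\in E_p$ satisfies $y<a$ for some tuple with $T=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cover $O_p$ by a sequence of the open balls of Definition~\ref{def:descent}. Let $U_i$ be the union of the first $i$ balls, let $r_i$ be their smallest radius, and fix a frame size $\bar\Delta_i<r_i$. For each $(i,a,k_0)$, put $\bar\Delta=\bar\Delta_i$. Let $T$ be the first $k\ge k_0$ such that $\Delta_a^k\notin(0,\bar\Delta_i)$ or $V^k\cap R_a\not\subset U_i$. Then (i) holds.

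By the conditional Borel--Cantelli lemma, the following is almost surely true for all $(i,a)$. If infinitely many iterations have $x_F^k\in U_i\cap R_a$ and $\Delta^k=\bar\Delta_i$, then one of them evaluates a feasible point with $f<a-r_i\bar\Delta_i\one$.

Fix such an outcome and $y\in E_p$. The compact set $\K\cap f^{-1}(y)$ lies in some $U_i$. Since $y$ is nondominated, the compact sets $\{x\in\K:f(x)\le y+\varepsilon\one\}$ decrease to it as $\varepsilon\downarrow0$. There is thus a rational $a$ with
\[
y<a<y+r_i\bar\Delta_i\one\qquad\text{and}\qquad\K\cap R_a\subset U_i .
\]
No point of $\K$ has $f<y$. Hence only finitely many iterations have $x_F^k\in R_a$ and $\Delta^k=\bar\Delta_i$. After these, Lemma~\ref{lem:orthant} prevents $\Delta_a^k$ from passing from a value at least $\bar\Delta_i$ to a value below $\bar\Delta_i$. Theorem~\ref{thm:liminf} then gives $\Delta_a^k<\bar\Delta_i$ for all large $k$. Also $\Delta_a^k>0$ for all large $k$, because $R_a$ contains an evaluated point. So $T=\infty$ for large $k_0$.
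\end{proof}

\subsection{Both variants: results for $p\ge1/2$}

The last step of the next proof is the classical argument on the logarithm of the step size~\cite{BSV,GRVZ15}.

\begin{theorem}\label{thm:half}
Consider either variant with $w^+\le1$ and any search step. Then $E_{1/2}=\emptyset$ almost surely. In particular, $\mathcal N=\emptyset$ almost surely for a $p$-descent instance with $p\ge1/2$.
\end{theorem}
\begin{proof}
Fix a tuple of Lemma~\ref{lem:local} for $p=1/2$. On the event $\{T>k_0\}$, put
\begin{equation}\label{eq:X}
X^k=\min\{\Delta_a^{\min\{k,T\}},\bar\Delta\},\qquad k\ge k_0 .
\end{equation}
At an active iteration before $T$, one has $X^k\le\tau\bar\Delta$. Thus $X^{k+1}\ge X^k/\tau$ with conditional probability at least $p$, and $X^{k+1}\ge\tau X^k$ always. At all other iterations, $X^{k+1}\ge X^k$. So $\log(\bar\Delta/X^k)$ is a nonnegative supermartingale, and it has a finite limit almost surely. On $\{T=\infty\}$ this contradicts Theorem~\ref{thm:liminf}. Hence $\mathbb P(T=\infty)=0$, and Lemma~\ref{lem:local}(ii) concludes the proof.
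\end{proof}

\subsection{The two-phase variant: results for $p<1/2$}

\begin{theorem}\label{thm:dim}
Consider TEB with $w^+=0$. Assume that, for some constant $b$, each iteration of the second phase evaluates at most $b$ points, all within $b\Delta^k$ of $x_F^k$. Let $\tau/(1+\tau)<p<1/2$. Then, almost surely, $E_p$ has Hausdorff dimension at most $\gamma<1$, and $E_p$ meets no connected subset of $\Yinf$ with more than one point.
\end{theorem}
\begin{proof}
Fix a tuple of Lemma~\ref{lem:local} and a rational $s\in(\gamma,1]$. Since $w^+=0$, every iteration with $x_F^k\in R_a$ is active.

\emph{Step 1: summability.} The process~\eqref{eq:X} satisfies
\[
\E\big[(X^{k+1})^s\mid\mathcal F^k\big]\ \ge\ (X^k)^s+(\beta(s)-1)\,(\Delta^k)^s\,1_{\{k<T,\ k\text{ active}\}} .
\]
Here $\beta(s)>1$ and $X^k\le\bar\Delta$. Taking expectations and summing shows that, almost surely on $\{T=\infty\}$,
\begin{equation}\label{eq:sum}
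\sum_{k\text{ active}}(\Delta^k)^s<\infty .
\end{equation}
Fix such an outcome. Each frame size is used by finitely many active iterations, so $\Delta_a^k$ crosses each level downwards finitely often. With Theorem~\ref{thm:liminf}, this gives $\Delta_a^k\to0$.

\emph{Step 2: covering.} Let $\varepsilon>0$ and $A=\{y\in\Yinf:y<a-3\varepsilon\one\}$. Take $k_1\ge k_0$ so large that
\[
\ell_f\,b\,\Delta_a^k<\varepsilon\ \text{ for all }k\ge k_1,
\qquad
\ell_f\,b^2\sum_{k\ge k_1\text{ active}}\Delta^k<\varepsilon .
\]
Build a forest on the points of $R_a$ that belong to a list $L_F^k$ with $k\ge k_1$. A point that enters the list at an iteration $k\ge k_1$ is joined to $x_F^k$ if $x_F^k\in R_a$. Otherwise it is called an \emph{entry point}. The roots are the entry points and finitely many points of $L_F^{k_1}$. Measured in the objective space, the edges have total length less than $\varepsilon$.

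An entry point $x$ created at iteration $k$ has frame size at least $\Delta^k$. Thus $\Delta^k\le\Delta_a^{k+1}$ and $\|f(x)-f(x_F^k)\|<\varepsilon$. As $x_F^k\notin R_a$, there is an index $i$ such that $f_i>a_i-2\varepsilon$ on the whole tree of $x$. By Lemma~\ref{lem:front}, $A$ is therefore covered by the closures of the images of the finitely many trees rooted in $L_F^{k_1}$.

The diameter of each image is at most the sum of its edge lengths. Since $s\le1$, the $s$th powers of these diameters add up to at most
\[
b\,(\ell_f b)^s\sum_{k\ge k_1\text{ active}}(\Delta^k)^s .
\]
By~\eqref{eq:sum}, this tends to $0$ as $k_1\to\infty$. So $A$ has $s$-dimensional Hausdorff measure zero. By Lemma~\ref{lem:local}(ii), countably many such sets cover $E_p$. This proves the dimension bound.

\emph{Step 3: connected sets.} Suppose that a connected set $C\subset\Yinf$ contains $y\in E_p$ and another point. Then $\|\cdot-y\|$ takes all small positive values on $C$, and hence on $E_p$, which is relatively open. A Lipschitz image of a set of dimension less than $1$ cannot contain an interval.
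\end{proof}

\subsection{Independent poll directions}

The two theorems also apply when nothing is assumed on the probability of descent. Let $\mathbb D^k$ be a random finite set of unit vectors, with a fixed law and independent of $\mathcal F^k$. Suppose that iteration $k$ tries a point $x_F^k+\Delta^k(d+o(1))$ for every $d\in\mathbb D^k$, where the rounding error tends to $0$ uniformly as $\Delta^k\to0$. Let $\pi(x)$ be the probability that $\mathbb D^k$ meets the open cone
\[
C(x)=\{d\in T^H_\Omega(x): f_i^\circ(x;d)<0\text{ for all }i\}.
\]

\begin{corollary}\label{cor:iid}
If $w^+\le1$, then almost surely every $y\in\Yinf$ is the image of some $x\in\K$ with $\pi(x)\le1/2$. For an instance as in Theorem~\ref{thm:dim}, the bound improves to $\pi(x)\le\tau/(1+\tau)$ for every $y$ in a connected subset of $\Yinf$ with more than one point.
\end{corollary}
\begin{proof}
If $\pi(x)>p$, then $\mathbb D^k$ meets some compact subset of $C(x)$ with probability at least $p$. For each $d$ in this subset there is $r>0$ such that $x'+td'\in\Omega$ and $f(x'+td')\le f(x')-rt\one$ whenever $x'\in\Omega$, $\|x'-x\|<r$, $\|d'-d\|<r$ and $0<t<r$. A finite subcover gives $x\in O_p$. The first claim now follows from Theorem~\ref{thm:half}.

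For the second, let $p$ decrease to $\tau/(1+\tau)$ along a sequence. The compact sets $(\K\cap f^{-1}(y))\setminus O_p$ are nested, and they are nonempty by Theorem~\ref{thm:dim}. Any common point satisfies the bound.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

In this section $1/\tau$ is an integer. No example uses a search step, and each has polls of bounded size.

\subsection{A linear problem}

Let $n=m+2$ and $x=(y,z,\omega)\in\mathcal X=[0,1]^m\times[0,1]\times[-1,1]$. Consider
\begin{equation}\label{eq:LP}
\min\ f(x)=y+z\one\qquad\text{subject to}\qquad 1-\one^\top y\le0,\quad\omega\le0 .
\end{equation}
Its Pareto front is the unit simplex. Put $W=\{y\in(0,1)^m:\one^\top y>1\}$. If $x\in\Omega$ and $f(x)\in W$, the feasible point $(f(x)/\one^\top f(x),0,0)$ is strictly better in every objective. By convexity, $x$ is not critical. Hence
\[
\Yinf\cap W\subset\mathcal N .
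\]

The size $\Delta^0\le1$ is a power of $\tau$. The matrix of mesh directions is $[I_n,\,-I_n,\,be_1]$ for a large integer $b$. The admissible steps are then the vectors of $\min\{\Delta,\Delta^2\}\mathbb Z^n$ of norm at most $b\Delta$, and this lattice contains $\Delta\mathbb Z^n$. A vector $y\in\R^m$, used as a point or as a step, stands for $(y,0,0)$.

\paragraph{Anchors and particles.} The starting set contains the $m$ Pareto optimal points $(e_i,0,-1)$, called \emph{anchors}. They cover the range $[0,1]$ of each objective, so the range of the list is never extended. They are incomparable with the points of $W$. The other list points are called \emph{particles}. A particle is said to \emph{move} when its poll replaces it by a dominating point.

\paragraph{Idle steps.} Every poll of the feasible center contains the \emph{idle steps} $\Delta e_z$ and $\Delta(-e_z\pm e)$, where $e$ runs over the coordinate vectors other than $e_z$. They form a positive spanning set. From a center with $z=0$, the first one gives a dominated point and the others leave $\mathcal X$. Only the additional steps are described below. All steps are tried.

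Except in case (c) of Theorem~\ref{thm:full}, no point of $\mathcal X\setminus\Omega$ is ever evaluated, so TEB and PB produce the same run.

\paragraph{The descent property.} All the rules below satisfy the following condition.
\begin{itemize}
\item[(D)] If the center is a particle $y$ and $y-\Delta^k\one$ is feasible, then a feasible point $y'\le y-\Delta^k\one$ is evaluated with conditional probability at least $p$.
\end{itemize}
This makes them $p$-descent instances. Indeed, no feasible center is close to a point with $z>0$. A non-critical point with $z=0$ has $y>0$ and $\one^\top y>1$, since it would otherwise minimize some $f_i$ or $\one^\top f$. So (D) applies to all nearby centers with a small frame size.

\subsection{The case $w^+\ge2$}

Lemma~\ref{lem:orthant} fails for $w^+\ge2$, because a point can be replaced by one with a smaller frame size without being polled. The first example refines a whole front in this way. Recall that a refining point is a limit of centers of unsuccessful iterations whose frame sizes tend to zero.

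\begin{theorem}\label{thm:two}
Let $w^+\ge2$. For either variant, there is a deterministic $1$-descent instance on~\eqref{eq:LP} in which $\Delta^k_{\max}\to0$, every refining point is globally Pareto optimal, and $\Yinf=Q\cup\{e_1,\ldots,e_m\}$. Here $Q$ is a parallelotope of dimension $m-1$, and all of its points except one vertex belong to $\mathcal N$.
\end{theorem}
\begin{proof}
Start from the anchors and the Pareto optimal point $y^\star=\one/m$. Put $K=2/\tau+2$ and $\Delta_j=\tau^j\Delta^0$ for $j\ge-1$. For $j\ge0$, define the nested grids
\[
\Lambda_j=\Big\{y^\star+K\Delta_j\sum_{i<m}n_i(2e_i-e_m):\ n_i\in\{0,1,\ldots,\tau^{-j}\}\Big\},
\]
and let $Q$ be the closure of their union. To each site $\lambda\in\Lambda_j\setminus\{y^\star\}$, attach a \emph{marker} and a \emph{carrier},
\[
\mu_j(\lambda)=\lambda+2\Delta_j\one,\qquad
\kappa_j(\lambda)=\lambda+2\Delta_{j-1}\one+\Delta_j(e_1-e_m).
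\]
For small $\Delta^0$, these points and $Q\setminus\{y^\star\}$ lie in $W$.

At a given site, $\mu_j(\lambda)\le\kappa_j(\lambda)-\Delta_j\one$. The old marker $\mu_{j-1}(\lambda)$, if there is one, is dominated by $\mu_j(\lambda)$ and is incomparable with $\kappa_j(\lambda)$. Two distinct sites differ by $K\Delta_j$ times a nonzero integer vector orthogonal to $(1,\ldots,1,2)$. The three points attached to $\lambda$ lie in $\lambda+[0,(K-1)\Delta_j]^m$. So points attached to different sites are incomparable with one another and with $y^\star$.

At the start of stage $j$, the list consists of the anchors and $y^\star$, with frame size $\Delta_j$, and, for $j\ge1$, of the markers $\mu_{j-1}(\cdot)$, with frame size $\Delta_j/\tau^2$. Order $\Lambda_j$ along a path that starts at the corner $y^\star$ and always passes to an adjacent site. The stage has three parts.
\begin{enumerate}
\item Poll each anchor with the idle steps only. Its frame size becomes $\Delta_{j+1}$.
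\item Poll $y^\star$, adding the step to the first carrier. This iteration is unsuccessful, and the carrier receives the frame size $\Delta_j$.
\item Poll the carriers in order. At $\kappa_j(\lambda)$, add the steps to $\mu_j(\lambda)$ and to the next carrier, if any. The marker receives $\Delta_j/\tau$ and removes the other points attached to $\lambda$. The next carrier is incomparable with all list points and receives $\Delta_j$.
\end{enumerate}
Each center has frame size $\Delta_j\ge\tau^2\Delta^k_{\max}$. Each step is $\Delta_j$ times an integer vector of bounded norm. So the stage is admissible, it satisfies (D) with $p=1$, and it ends with the list required by stage $j+1$.

Only the anchors and $y^\star$ are centers of unsuccessful iterations. The vectors of $Q\cup\{e_1,\ldots,e_m\}$ are pairwise incomparable, so Lemma~\ref{lem:front} identifies $\Yinf$.
\end{proof}

\subsection{Full-dimensional fronts for $p<1/2$}

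From now on $0<p<1/2$. In a \emph{plain iteration}, a pair with the largest frame size $\Delta$ is selected. If it is a particle $y$, a fresh coin with probability $p$ of heads is tossed. On heads, the step $-\Delta\one$ is added, provided that $y-\Delta\one$ is feasible. Plain iterations satisfy (D) and are admissible for every $w^+$.

Below $1/2$, step sizes are summable, as exploited in~\cite{HZ}. The following form of this fact is needed.

\begin{lemma}\label{lem:drift}
Let $0<\alpha<\min\{\gamma,1\}$. Suppose that a particle has frame size at most $\Delta$ and is then polled in plain iterations only. Given the past, the total distance $S$ that it travels satisfies $\E S^\alpha\le\Delta^\alpha/(1-\beta(\alpha))$.
\end{lemma}
\begin{proof}
Each poll multiplies the $\alpha$th power of its frame size by a factor whose conditional mean is at most $\beta(\alpha)<1$. Since $\alpha<1$, $S^\alpha$ is at most the sum of these powers over its polls.
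\end{proof}

\begin{theorem}\label{thm:full}
Let $0<p<1/2$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $p\le\tau/(1+\tau)$, with either variant and any $w^+$;
\item[(b)] $w^+\ge1$, with either variant;
\item[(c)] the variant is PB, with any $w^+$.
\end{enumerate}
There is a parallelotope $Q\subset W$ of dimension $m-1$ such that, for each $\varepsilon>0$, some $p$-descent instance on~\eqref{eq:LP} has $\Yinf=Q\cup\{e_1,\ldots,e_m\}$ and $\mathcal N=Q$ with probability at least $1-\varepsilon$.
\end{theorem}

The proof alternates two operations. Particles are split in two, and they are transported over a fixed distance while all frame sizes remain small. Only the transport depends on the case.

Let $W_0=(1/2,1)^m\subset W$. A \emph{configuration} is a finite family of pairwise incomparable vectors of $W_0$. A state of the algorithm is \emph{calm} if all pairs of $L_F^k$ have the same frame size, called its \emph{scale}. If all frame sizes are at least a given power $\Delta$ of $\tau$, plain iterations lead to a calm state of scale $\Delta$. Indeed, by Theorem~\ref{thm:liminf}, one can stop the first time that $\Delta^k_{\max}=\Delta$. A state is \emph{$\eta$-close} to a configuration $Y$ if it is calm, its scale is at most $\eta$, and its particles are in bijection with $Y$ at distances at most $\eta$.

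Each construction below fails with a small probability. It is abandoned as soon as one of its announced bounds is violated, or a prescribed step for a particle would leave $W_0$. All later iterations are then plain, so that (D) holds on every outcome.

\paragraph{The infeasible center in case (c).} In this case the starting set also contains $(\frac34\one,0,1)$, and $h^0_{\max}=+\infty$. The following property is maintained.
\begin{itemize}
\item[(I)] There is a point $x_I=(y_I,0,\omega)$ in the cache with $y_I\in W_0$, $\omega>0$ and $h(x_I)\le h^k_{\max}$, such that $x_I\prec_h x$ for every other infeasible $x\in V^k$ with $h(x)\le h^k_{\max}$.
\end{itemize}
Then $I^k=\{x_I\}$, and no point of the cache has $0<h<h(x_I)=\omega^2$. Unless stated otherwise, $x_I$ is polled with the steps $\pm\Delta^ke_z$. One leaves $\mathcal X$, and the other gives at most a point dominated by $x_I$. This poll does not affect the type of the iteration, and it preserves (I) by~\eqref{eq:hmax}. In case (c), closeness includes property (I), with $\omega$ a power of $\tau$.

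\begin{lemma}[transport]\label{lem:move}
Assume (a), (b) or (c). Let $Y$ be a configuration, $y\in Y$, and $u\in\R^m$ with $0<\max_iu_i<4\min_iu_i$. Suppose that replacing $y$ by $y-tu$ gives a configuration $Y(t)$ for all $t\in[0,1]$. For each $\varepsilon>0$ there is $\eta>0$ such that, from every state $\eta$-close to $Y$, a state $\varepsilon$-close to $Y(1)$ can be reached with probability at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
Put $u_0=\min_iu_i$. One may assume that $\varepsilon<u_0$, and that the closed $\varepsilon$-neighbourhoods of the segment $[y-u,y]$ and of the other points of $Y$ lie in $W_0$ and are pairwise incomparable. Let $\hat\Delta$ be a small power of $\tau$, and let $\eta$ be much smaller still.

It suffices to bring the particle within $\varepsilon/2$ of $y-u$ with probability at least $1-\varepsilon/2$, while the other particles stay within $\varepsilon/2$ of their places and all frame sizes end up at most $\hat\Delta$. Plain iterations then restore a calm state. By Lemma~\ref{lem:drift}, for small $\hat\Delta$ they move every particle by less than $\varepsilon/2$ with probability at least $1-\varepsilon/2$.

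For a frame size $\Delta'\le1$, let $\sigma(\Delta')=(\Delta')^2\lceil u/(u_0\Delta')\rceil$, with componentwise rounding. This is an admissible step, and
\[
\Delta'\one\le\sigma(\Delta')\le4\Delta'\one,\qquad\|\sigma(\Delta')-\Delta'u/u_0\|\le(\Delta')^2 .
\]
Consider successive steps $-\sigma(\Delta')$ with $\Delta'\le\hat\Delta$, stopped when the sum of the $\Delta'$ first reaches $u_0$. They keep the particle within $\eta+O(\hat\Delta)$ of the segment, and they end within that distance of $y-u$. Let $\Delta\le\eta$ be the initial scale.

\emph{Case (a).} Select only this particle. When its frame size $\Delta'$ equals $\Delta$, always add the step $-\sigma(\Delta')$. When $\Delta'>\Delta$, add it on heads. The particle always has the largest frame size, so the rule is admissible for $w^+=0$. It remains to show that, with high probability, the sum reaches $u_0$ before the frame size reaches $\hat\Delta$.

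Call $\tau^i\hat\Delta$ level $i$, and let $J$ be the level of $\Delta$. The level performs a random walk reflected at $J$. Run this walk until it hits $0$, and let $U_i$ be its number of steps from $i$ to $i-1$. The sum of the frame sizes over these steps is $\hat\Delta\sum_{i=1}^J\tau^iU_i$. Give each level its own sequence of coins. Then $U_1=1$ and, for $i<J$,
\[
U_{i+1}=1+G_{i,1}+\cdots+G_{i,U_i},
\]
where $G_{i,l}$ counts the tails between the $(l-1)$th and the $l$th heads at level $i$. This is the correspondence between walks and branching processes of~\cite{Harris}. The $G_{i,l}$ are independent and geometric, with mean $q/p\ge1/\tau$.

Thus $(U_i)$ is the beginning of a Galton--Watson process with one immigrant per generation, whose law does not depend on $J$. The process is supercritical and its offspring law has finite variance. For each immigrant, the number of its descendants in generation $i$, divided by $(q/p)^i$, therefore has a positive limit with a fixed positive probability. These events are independent. So $\liminf_i\tau^iU_i>0$ and $\sum_i\tau^iU_i=\infty$ almost surely. The probability that $\hat\Delta\sum_{i\le J}\tau^iU_i<u_0$ tends to $0$ as $J\to\infty$, hence as $\eta\to0$.

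\emph{Case (b).} Let $\mu^0=\kappa^0$ be the position of the particle. For $l\ge1$, put
\[
\mu^l=\mu^0-2l\,\sigma(\Delta),\qquad
\kappa^l=\mu^l+\begin{cases}\Delta(9e_2-e_1)&\text{if $l$ is odd,}\\ \Delta(9e_1-e_2)&\text{if $l$ is even.}\end{cases}
\]
Poll $\kappa^0,\kappa^1,\ldots$ in turn, adding at $\kappa^l$ the steps to $\mu^{l+1}$ and $\kappa^{l+1}$. Before this poll, $\mu^l$ and $\kappa^l$ are the only list points near the segment.

Since $\mu^{l+1}\le\mu^l-2\Delta\one\le\kappa^l-\Delta\one$, the point $\mu^{l+1}$ removes both of them and receives the frame size $\Delta/\tau$. The point $\kappa^{l+1}$ is incomparable with $\mu^{l+1}$. Its coordinate that contains the term $9\Delta$ exceeds that of $\mu^l$, which is at least that of $\kappa^l$. So $\kappa^{l+1}$ dominates no list point, and it enters the list with the frame size $\Delta=\tau\Delta^{k+1}_{\max}$. It may be selected next, because $w^+\ge1$. Stop at the first $l$ with $2l\Delta\ge u_0$, and omit the last point $\kappa^l$.

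\emph{Case (c).} By plain iterations, reach a calm state of scale $\Delta'=\min\{\Delta,\tau\omega\}$. By Lemma~\ref{lem:drift}, all particles move by less than $\varepsilon/4$ with a probability that tends to $1$ as $\eta\to0$.

Next perform $(\omega-\Delta')/(\Delta')^2$ iterations with an anchor as feasible center. This number is an integer and is at least $1/\Delta'$. In each of them, poll $x_I$ with the steps $\pm d$, where
\[
d=(\Delta'g,\,0,\,-(\Delta')^2),\qquad
g_i=\begin{cases}1&\text{if }(y_I)_i<y_i-u_i,\\-1&\text{otherwise.}\end{cases}
\]
The step $d$ is also added to the poll of the anchor, where it leaves $\mathcal X$. The point $x_I-d$ is discarded or has a larger violation than $x_I$, whereas $0<h(x_I+d)<h(x_I)$.

If $x_I+d\prec_hx_I$, the iteration is dominating and the threshold becomes $h(x_I)$. Otherwise it is improving and the threshold becomes $h(x_I+d)$. In both situations (I) holds with $x_I+d$ in place of $x_I$, and the feasible list is unchanged. At the end, $\omega=\Delta'$ and $\|y_I-(y-u)\|\le\Delta'$.

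Finally, perform one such iteration with $d=(0,0,-\Delta')$. It evaluates the feasible point $(y_I,0,0)$, which dominates the particle and is incomparable with the other list points. The iteration is unsuccessful and (I) still holds. All frame sizes are at most $\Delta'/\tau$.
\end{proof}

\begin{lemma}[splitting]\label{lem:split}
Let $Y$ be a configuration of $N$ points, $i<m$ and $\varepsilon>0$. There is $\eta>0$ such that, from every state $\eta$-close to $Y$, one can perform finitely many iterations with the following outcome. If plain iterations are then continued forever, with probability at least $1-\varepsilon$ there remain exactly $2N$ particles, and they converge to points $y^\pm$, $y\in Y$, such that
\begin{equation}\label{eq:twins}
\|y^\pm-y\|<\varepsilon,\qquad y_i^+>y_i^-,\qquad y_m^+<y_m^- .
\end{equation}
\end{lemma}
\begin{proof}
One may assume that the $\varepsilon$-balls around the points of $Y$ lie in $W_0$ and are pairwise incomparable. Let $v=e_i-e_m$. Fix $\alpha$ as in Lemma~\ref{lem:drift}, and an integer $g\ge1$ with $2N(2\tau^g)^\alpha/(1-\beta(\alpha))\le\varepsilon/3$.

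An \emph{attempt} starts from a calm state of some scale $\Delta$ with $N$ particles. It consists of plain iterations until the state is calm at scale $\tau^g\Delta$, with one change. When one of the $N$ particles is first polled, and all coins of the attempt so far, including the current one, are tails, the step $\Delta v$ is added. This creates a twin with frame size $\Delta$.

The attempt \emph{succeeds} if all its coins are tails, which has probability $q^{2Ng}$. Twins then differ by exactly $\Delta v$. By Lemma~\ref{lem:drift} and the choice of $g$, with probability at least $1-\varepsilon/3$ each particle moves by less than $\Delta/2$ in all later plain iterations. This gives the last two inequalities of~\eqref{eq:twins}.

After an attempt that does not succeed, the surviving pairs of twins are merged one at a time. Two surviving twins differ by $\Delta v+\theta\one$ with $|\theta|<\Delta$. Select one of them repeatedly, always adding the step $-\Delta^k\one$, until it dominates the other. It has the largest frame size throughout, and a displacement of $2\Delta$ suffices. So it travels at most $2\Delta+2\Delta/\tau$, and ends with a frame size at most $2\Delta/\tau^2$. Then return to a calm state of scale $\tau^g\Delta$ by plain iterations. When no pair is left, $N$ particles remain and a new attempt starts.

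Allow $A$ attempts, where $(1-q^{2Ng})^A\le\varepsilon/3$. The number of particles, mergers and stretches of plain iterations is bounded independently of $\eta$. Each stretch starts with frame sizes at most $2\eta/\tau^2$. By Lemma~\ref{lem:drift}, the total displacement tends to $0$ in probability as $\eta\to0$, uniformly in the initial state. For small $\eta$, all particles thus stay within $\varepsilon/2$ of their points of $Y$ with probability at least $1-\varepsilon/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $i(1),i(2),\ldots$ run cyclically through $1,\ldots,m-1$. Put $v^j=e_{i(j)}-e_m$, $r=1/(16m)$ and $r_j=r2^{-\lceil j/(m-1)\rceil}$. Define
\[
Y_0=\{\tfrac34\one\},\qquad Y_j=\{y-2r_j\one\pm r_jv^j:\ y\in Y_{j-1}\}.
\]
These sets lie in $W_0$, and they converge in Hausdorff distance to
\[
Q=\Big\{\big(\tfrac34-2r(m-1)\big)\one+\sum_{i<m}t_i(e_i-e_m):\ |t_i|\le r\Big\}\subset W_0 .
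\]

\emph{Step 1: paths.} For $t\in[0,1]$, the points $y+tr_j(-2\cdot\one\pm v^j)$, $y\in Y_{j-1}$, have the same coordinate sum. Those that come from distinct $y$ are distinct, because two points of $Y_{j-1}$ on a line parallel to $v^j$ are at least $4r_j$ apart. They are therefore incomparable.

By compactness there is $\varepsilon_j>0$ with the following property. Let the $y^\pm$ satisfy~\eqref{eq:twins} for $Y_{j-1}$, $i(j)$ and $\varepsilon_j$. Then the straight paths from $y^\pm$ to $y-2r_j\one\pm r_jv^j$ form a configuration at each time $t\in[0,1]$. For twins, this holds because their difference keeps the signs in~\eqref{eq:twins}. For small $\varepsilon_j$, the displacements also satisfy the ratio condition of Lemma~\ref{lem:move}.

Cut $[0,1]$ into short intervals and advance the points one at a time. This joins the configuration $\{y^\pm\}$ to $Y_j$ by finitely many moves of the kind treated in Lemma~\ref{lem:move}.

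\emph{Step 2: one generation.} Apply Lemma~\ref{lem:split} to $Y_{j-1}$ and $i(j)$, with tolerance $\min\{\varepsilon_j,\varepsilon2^{-j-1}\}$. Let $\eta_j\le2^{-j}$ be the resulting constant. It does not depend on $\eta_{j+1}$.

From a state $\eta_j$-close to $Y_{j-1}$, perform the splitting and continue with plain iterations. Stop at the first calm state from which a state $\eta_{j+1}$-close to $Y_j$ can be reached with probability at least $1-\varepsilon2^{-j-1}$, and follow a rule that does so. This decision depends only on the history, which takes countably many values.

Such a calm state occurs whenever the outcome of Lemma~\ref{lem:split} holds. Indeed, plain iterations then pass through calm states arbitrarily close to $\{y^\pm\}$. Lemma~\ref{lem:move}, applied backwards along the moves of Step~1, shows that all sufficiently close states qualify. So generation $j$ fails with probability at most $\varepsilon2^{-j}$.

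\emph{Step 3: conclusion.} Start from the particle $\frac34\one$, with $\Delta^0\le\eta_1$. With probability at least $1-\varepsilon$, a state $\eta_{j+1}$-close to $Y_j$ is reached for every $j$. Lemma~\ref{lem:front}, applied at these iterations, gives $\Yinf=Q\cup\{e_1,\ldots,e_m\}$. The anchors are critical, so $\mathcal N=Q$.
\end{proof}

\subsection{Sharpness of the exponent $\gamma$}

In the remaining case, Theorem~\ref{thm:dim} shows that the preceding construction is impossible. Particles are only split, and some of them are lost to their neighbours.

\begin{theorem}\label{thm:cantor}
Let $\tau/(1+\tau)<p<1/2$, $0<s<\gamma$ and $\varepsilon>0$. There is a $p$-descent instance of TEB on~\eqref{eq:LP}, with $w^+=0$, that satisfies the hypotheses of Theorem~\ref{thm:dim} and for which $\mathcal N$ has Hausdorff dimension at least $s$ with probability at least $1-\varepsilon$.
\end{theorem}
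\begin{proof}
Fix $\alpha\in(s,\gamma)$. Take an integer $g$ so large that $B=\lfloor\tau^{-\alpha g}/2\rfloor$ satisfies $B-1\ge\tau^{-sg}$. Put $\Delta_j=\tau^{gj}\Delta^0$ and $v=e_1-e_m$, and let $K$ be a large integer. Since $B\tau^g\le1/2$,
\begin{equation}\label{eq:tail}
(B-1)\sum_{l>j}\Delta_l\le\Delta_j/2 .
\end{equation}

\emph{The rule.} Particles are named by words over $\{0,\ldots,B-1\}$. The initial particle $\frac34\one$ bears the empty word. All iterations are plain, with one change. When a particle $\nu$ of length $j$ first obtains tails at frame size $\Delta_{j+1}$, the steps $iK\Delta_{j+1}v$, $i=1,\ldots,B-1$, are added. A step is omitted unless it gives a point of $W$ that is incomparable with all list points. The new points are named $\nu i$, and the center is renamed $\nu0$.

\emph{The free system.} Give each word its own sequence of coins. In the \emph{free system}, particles follow the same rule, but constraints, omissions and removals by other particles are ignored. Let $S_\nu$ be the total length of the steps $-\Delta\one$ made there by $\nu$ and all its descendants. For $\nu$ of length $j$, the estimate of Lemma~\ref{lem:drift} gives
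\[
\E S_\nu^\alpha\le\sum_{l\ge0}\frac{B^l\Delta_{j+l}^\alpha}{1-\beta(\alpha)}\le\frac{2\Delta_j^\alpha}{1-\beta(\alpha)} .
\]
Call $\nu$ \emph{good} if $S_{\nu i}<K\Delta_{j+1}/2$ for all $i$. By Markov's inequality, $K$ can be chosen, independently of $\Delta^0$, so that each word is good with probability at least $1-\eta$, where $\eta=\min\{\varepsilon/4,1/(2B^2)\}$.

Then choose $\Delta^0\le1/(8K)$ so small that $S_\emptyset<1/8$ with probability at least $1-\varepsilon/2$. On this event all free positions lie in $W_0$, and each actual particle follows its free path as long as it exists.

\emph{Survival.} Let $\nu$ be good, of length $j$, and let $i\ne i'$. Take a position of $\nu i$ or of one of its descendants, and likewise for $\nu i'$. By~\eqref{eq:tail}, they differ by $\lambda v+\theta\one$ with
\[
|\lambda|\ge K\Delta_{j+1}/2>\max_lS_{\nu l}\ge|\theta| .
\]
So these positions are incomparable, and the same is true of their limits.

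Let $\xi=\xi_1\xi_2\cdots$ be an infinite word whose prefixes are all good. Any other particle that coexists with a prefix of $\xi$ branches off from $\xi$ at a good word. Hence all prefixes of $\xi$ are created, and none is removed by another particle. Their positions converge to some $y_\xi\in W$.

By Theorem~\ref{thm:liminf}, the shortest name in the list has a length that tends to infinity. Consider a convergent sequence of particles taken from later and later lists. If their common prefixes with $\xi$ have unbounded length, the limit is $y_\xi$, by~\eqref{eq:tail} and the definition of a good word. Otherwise the limit is incomparable with $y_\xi$. By Lemma~\ref{lem:front}, $y_\xi\in\Yinf\cap W\subset\mathcal N$.

\emph{Counting.} The following recursion is the usual one in fractal percolation~\cite{CCD}. Let $t_l$ be the supremum over $\nu$ of the probability that $\nu$ is not the root of a complete $(B-1)$-ary tree of good words of depth $l$. These events are independent for the $B$ children of a word, since they involve disjoint families of coins. A union bound gives
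\[
t_0\le\eta,\qquad t_{l+1}\le\eta+\binom B2t_l^2 ,
\]
and so $t_l\le2\eta$ for all $l$. By compactness, with probability at least $1-\varepsilon/2$ the empty word is the root of an infinite $(B-1)$-ary tree of good words.

For a branch $\xi$ of this tree, $(y_\xi)_1-(y_\xi)_m=2K\sum_j\xi_j\Delta_j$. By~\eqref{eq:tail}, two branches that first differ at position $j$ give values at least $K\Delta_j$ apart. Under the image of the uniform measure on branches, a set of diameter less than $K\Delta_j$ thus has measure at most $(B-1)^{-j}\le(\Delta_j/\Delta^0)^s$. Every set of diameter $\delta$ therefore has measure $O(\delta^s)$. By the mass distribution principle~\cite[Chapter~4]{Falconer}, a linear image of $\mathcal N$, and hence $\mathcal N$ itself, has dimension at least $s$.
\end{proof}

\section{Discussion}\label{sec:disc}

This work determines how far the feasible convergence results of~\cite{BLS22} extend from refining points to the limit front under probabilistic descent. They extend completely when $w^+\le1$ and $p\ge1/2$. For the two-phase variant with $w^+=0$, local trial points and $p>\tau/(1+\tau)$, they extend up to a set of zero length. When $1/\tau$ is an integer, the examples show that they extend in no other case.

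The second threshold is the value of $p$ at and below which a feasible point can travel a fixed distance while its frame size stays small. The same number appears in~\cite[Theorem~3.1]{HZ}, as the limit of a first-moment argument which is then improved to $1/2$. For a single point it is not a convergence threshold, whereas for a front it is. The progressive barrier loses it because the infeasible center borrows the frame size of the feasible one and can travel without increasing it.

Several questions remain open. The examples use directions and centers that depend on the past. It is not known whether Corollary~\ref{cor:iid} is sharp for independent directions, or whether the spacing rule of~\cite{BLS21} for selecting centers improves Table~\ref{tab}. It would also be useful to find a condition on the poll of the infeasible center that restores the bound $\gamma$ for the progressive barrier.

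\end{document}
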